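\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\def\s{{\mathbb S}}
\def\e{\varepsilon}
\def\me{\mathrm{me}_1}
\def\sep{\mathrm{sep}}
\def\cov{\mathrm{cov}}
\def\A{{\mathcal A}}

\begin{document}

\title{When does a dataset concentrate to $k$ points?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The concentration function of a dataset tells how far the dataset is from a single point in Gromov's observable distance. Pestov asked for a similar estimate with $k$ points in place of one. We give one for every complete separable metric space with a probability measure and every $k$. Let $\sep_k$ be the supremum of those $\delta$ for which the space contains sets at mutual distances at least $\delta$ whose total measure exceeds $\delta$ after the $k$ heaviest are discarded. We prove that the distance to the spaces with at most $k$ points lies between $\sep_k/4$ and $C\log(2k)\,\sep_k$, where $C$ is an absolute constant. The logarithm is optimal up to a factor $\log\log k$. The least error with which all $1$-Lipschitz features of a known space can be learned from $k$ of their values obeys the same estimate. We deduce dimension functions of every order, a criterion (up to a logarithm) for closeness to a space with small covering numbers, and a version of the Gromov--Milman theorem for the $k$-th eigenvalue of a closed connected manifold.
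\end{abstract}

\section{Introduction}

If every feature of a dataset is nearly constant, the dataset is close to a single point in the observable distance of Gromov \cite{Gr}. Pestov \cite{Pe07} built his axioms of intrinsic dimension on this fact. His paper ends by asking for an estimate of the distance to a space of $k$ points, the simplest kind of principal manifold. We answer this question.

For the Hausdorff distance the answer is elementary: either $k$ balls of radius $\delta$ cover the space, or it contains $k+1$ points at mutual distances greater than $\delta$. For Gromov's distance this argument is unavailable. A cluster that looks like a point to all features may be a high-dimensional sphere, with a large diameter and no centre. Moreover, when no good clustering exists, each candidate may be refuted by a different feature, and it is not clear that a single obstruction accounts for all of them.

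Funano and Shioya \cite{FS} treated sequences of spaces with $k$ fixed. To see the dimension of a principal manifold, however, one has to let $k$ grow. The distance from a $d$-dimensional cube to the $k$-point spaces decays like $k^{-1/d}$, so an estimate that loses a power of $k$ says nothing once $d$ is large.

We show that there is a single obstruction, namely a family of well-separated sets that remains heavy after its $k$ largest members are removed. It determines the distance to the $k$-point spaces up to a factor $O(\log 2k)$ (Theorem \ref{th:main}). The same $k$ appears on both sides of the estimate. We assume only that the space is complete and separable; its size, diameter and ambient dimension play no role. The proof constructs the approximating space together with a map onto it (Theorem \ref{th:structure}).

One consequence is a converse to a familiar fact. If a dataset consists of $k$ concentrated clusters, any feature can be learned by measuring it once in each cluster. We find that if all features can be learned from $k$ measurements by any method, then the dataset is close to a $k$-point space, with a logarithmic loss of accuracy. We also obtain analogues of Pestov's dimension function for every $k$, and show that a closed connected manifold whose $k$-th eigenvalue is large is close to $k$ points.

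Two limitations should be stated. Our examples show that a factor $\log k/\log\log k$ is necessary in Theorem \ref{th:main}, which leaves a small gap. Also, the results are structural, and we do not give an efficient algorithm. Earlier work and the sources of our methods are discussed in Subsection \ref{ss:other}.

\section{Preliminaries}

\subsection{Spaces and features}

A {\em space} $X=(X,d,\mu)$ is a complete separable metric space with a Borel probability measure. A {\em feature} is a $1$-Lipschitz real function on $X$. All subsets are Borel, and $d(A,B)$ is the infimum of distances between points of $A$ and $B$. The symbol $\log$ denotes the logarithm to base $2$. The letters $C$ and $c$ denote positive absolute constants, which may change from one occurrence to the next.

\subsection{Gromov distance}

For functions on a probability space, put
\[\me(f,g)=\inf\{\e>0\colon P[\,|f-g|>\e\,]<\e\}.\]
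A {\em parametrization} of $X$ is a Borel map $\phi\colon[0,1]\to X$ carrying the Lebesgue measure to $\mu$. The distance $d_{conc}(X,Y)$ is the infimum of those $\e$ for which there are parametrizations $\phi$ of $X$ and $\psi$ of $Y$ with the following property: every feature $f$ of $X$ admits a feature $g$ of $Y$ with $\me(f\circ\phi,g\circ\psi)<\e$, and vice versa. It satisfies the triangle inequality \cite{Gr,Sh}. We want to estimate
\[D_k(X)=\inf\{d_{conc}(X,Y)\colon Y\mbox{ has at most $k$ points}\}.\]

Let $\pi\colon X\to Y$ be a Borel map, and give $Y$ the image measure. Call $\pi$ an {\em $(\e,\kappa)$-match} if every feature $f$ of $X$ admits a feature $g$ of $Y$ with $\mu\{|f-g\circ\pi|>\e\}\leq\kappa$, and vice versa. Taking $\psi=\pi\circ\phi$ shows that in this case $d_{conc}(X,Y)\leq\max\{\e,\kappa\}$.

\subsection{Concentration functions of higher order}

A finite family $\A$ of subsets of $X$ is {\em $\delta$-separated} if distinct members are at a distance at least $\delta$. Let $\tau_k(\A)$ be the total measure of the members that remain after the $k$ heaviest are discarded. Define the {\em concentration function of order $k$} by
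\[\alpha_k(\delta)=\sup\{\tau_k(\A)\colon\A\mbox{ is $\delta$-separated}\}.\]
It is non-increasing in both $\delta$ and $k$. The {\em $k$-th separation number} of $X$ is
\[\sep_k(X)=\inf\{\delta>0\colon\alpha_k(\delta)\leq\delta\}.\]

For $k=1$ we recover, up to constants, the usual concentration function $\alpha(\delta)=\sup_f\mu\{f\geq M_f+\delta\}$, where $f$ runs over features and $M_f$ is a median:
\begin{equation}\label{eq:one}
\alpha(\delta)\leq\alpha_1(\delta)\leq2\alpha(\delta/2).
\end{equation}
For the first inequality, use the sets $\{f\leq M_f\}$ and $\{f\geq M_f+\delta\}$. For the second, divide $\A$ into two groups by always adding the next member to the lighter group. Their unions $A$ and $B$ both have measure at least $\tau_1(\A)/2$, and on one of them the feature $d(\cdot,A)$ deviates from its median by at least $\delta/2$.

\begin{example}
Two examples from \cite{Pe07} show what the higher orders add. For $N\geq k$ equally weighted points at mutual distance one, $\alpha_k(\delta)=1-k/N$ when $\delta\leq1$. Thus the number of points, which $\alpha$ hardly detects, becomes visible. For two equally weighted unit spheres $\s^n$ at a distance one, $\alpha_1(1)\geq1/2$. Discarding the member that is heaviest on each sphere gives $\alpha_2(\delta)\leq2\alpha_{\s^n}(\delta/2)$, which tends to zero as $n\to\infty$.
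\end{example}

Merging members of a separated family keeps it separated. Given $\gamma>0$, the members lighter than $\gamma$ can be merged into groups with measures in $[\gamma,2\gamma)$ and one remainder lighter than $\gamma$. We call this {\em merging at level $\gamma$}.

\begin{lemma}\label{l:merge}
If $\alpha_k(\delta)>\kappa>0$, there is a $\delta$-separated family of $k+1$ sets, each of measure at least $\kappa/(3k)$.
\end{lemma}

\begin{IEEEproof}
Take $\A$ with $\tau_k(\A)>\kappa$ and put $\gamma=\kappa/(3k)$. We may suppose that at most $k$ members have measure at least $\gamma$. Then the others weigh more than $\kappa$ in total, and merging at level $\gamma$ produces more than $(\kappa-\gamma)/(2\gamma)\geq k$ groups.
\end{IEEEproof}

\subsection{Learning a feature from $k$ values}

A {\em $k$-query learner} is a measurable randomized procedure that knows the space $X$, evaluates an unknown feature $f$ at no more than $k$ adaptively chosen points, and returns a function $\hat f$ on $X$. Let $L_k(X)$ be the infimum of those $\e$ for which some such learner achieves
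\[P[\,|f(x)-\hat f(x)|>\e\,]\leq\e\]
for every feature $f$. The probability is over the random choices of the learner and an independent point $x$ with law $\mu$.

\section{Main results}

\subsection{The distance to $k$ points}

\begin{theorem}\label{th:main}
For every space $X$ and every $k\geq1$,
\[\tfrac12\,\sep_k(X)\leq L_k(X)\leq2D_k(X)\leq C\log(2k)\,\sep_k(X).\]
\end{theorem}

The substance is in the last inequality, which occupies the next two subsections.

\begin{IEEEproof}[Proof of the first two inequalities]
Let $0<\delta<\sep_k(X)$, and take a $\delta$-separated family $(A_i)$ of non-empty sets with $\tau_k>\delta$. For signs $\sigma_i=\pm1$ put
\begin{equation}\label{eq:bumps}
f_\sigma(x)=\sum_i\sigma_i\max\{\delta/2-d(x,A_i),0\}.
\end{equation}
At each point at most one term is non-zero. If different terms $i$ and $j$ are non-zero at $x$ and $y$, then
\[|f_\sigma(x)-f_\sigma(y)|\leq\delta-d(x,A_i)-d(y,A_j)\leq d(x,y).\]
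Hence $f_\sigma$ is a feature. Choose the signs independently and uniformly. Each query reveals at most one of them, and the others remain independent and uniform. The sets with unrevealed signs have total measure above $\delta$. At each of their points the learner errs by at least $\delta/2$ with probability at least $1/2$. Therefore $L_k(X)\geq\delta/2$.

Now let $Y$ have at most $k$ points, and let $\phi,\psi$ witness $d_{conc}(X,Y)<\e$. They define a joint law of a pair $(x,y)\in X\times Y$. For each $y$ of positive measure, the learner evaluates $f$ at a point $x_y$ drawn from the conditional law given $y$. To predict $f(x)$, it draws $y$ from the conditional law given $x$ and answers $f(x_y)$. One auxiliary uniform variable serves for these draws at all $x$. Let $g$ be the feature of $Y$ approximating $f$. Both $(x,y)$ and $(x_y,y)$ have the given joint law, so each of $f(x)$ and $f(x_y)$ is within $\e$ of $g(y)$ with probability at least $1-\e$. Thus $L_k(X)\leq2\e$.
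\end{IEEEproof}

\subsection{Decomposition into tight sets}

Call a set {\em $(\e,\zeta)$-tight} if any two of its subsets of measure at least $\zeta$ are at a distance less than $\e$. Tight sets will take the place of small balls.

For $t>0$, define the {\em truncated size} of a family by
\[|\A|_t=\sum_{A\in\A}\min\{\mu(A),t\}.\]
Discarding $k$ members lowers it by at most $kt$, so
\begin{equation}\label{eq:trunc}
|\A|_t\leq\tau_k(\A)+kt.
\end{equation}
Let $v(S)=v_{\delta,t}(S)$ be the supremum of $|\A|_t$ over $\delta$-separated families of subsets of $S$. The function $v$ is monotone, it satisfies $v(S)\geq\min\{\mu(S),t\}$, and
\begin{equation}\label{eq:super}
v(S\cup S')\geq v(S)+v(S')\quad\mbox{if }d(S,S')\geq\delta.
\end{equation}

The next lemma turns a bound on separated families into a partition of comparable size. Its cutting rule follows Seymour \cite{Se} and Indyk \cite{In}. We apply the rule to $v$ instead of $\mu$, and this is why the final loss depends on $k$ alone.

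\begin{lemma}\label{l:tight}
Let $K\geq4$, $1<M\leq K$, and put
\begin{equation}\label{eq:T}
p=1+\frac{\log M}{\log K},\quad J=\left\lceil\frac{\log\log K}{\log p}\right\rceil,\quad T=2J+2.
\end{equation}
If $0<\zeta\leq t$ and $v(U)\leq K\zeta$, then $U$ has a finite partition $\mathcal P$ into $(T\delta,\zeta)$-tight sets with $|\mathcal P|_t\leq Mv(U)$.
\end{lemma}

\begin{IEEEproof}
If $\mu(U)<\zeta$, take $\mathcal P=\{U\}$. Otherwise consider the partitions of $U$ into sets of measure at least $\zeta$ that satisfy
\[\sum_{S\in\mathcal P}v(S)^p\leq v(U)^p.\]
The trivial partition qualifies, and none has more than $1/\zeta$ parts. Choose one with the largest number of parts. Each part has $v(S)\geq\zeta$, and so
\[|\mathcal P|_t\leq\sum_Sv(S)\leq\zeta^{1-p}v(U)^p\leq K^{p-1}v(U)=Mv(U).\]

Suppose that a part $S$ is not tight. Then it contains sets $A$ and $B$ of measure at least $\zeta$ with $d(A,B)\geq T\delta$. For $0\leq j\leq T-1$, let $S_j=\{x\in S\colon d(x,A)\leq j\delta\}$ and
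\[a_j=\frac{v(S_j)}{v(S)},\qquad b_j=\frac{v(S\setminus S_j)}{v(S)}.\]
Since $A\subseteq S_j$ and $B\subseteq S\setminus S_j$, both numbers lie in $[1/K,1]$. By maximality, $S$ cannot be replaced with $S_j$ and $S\setminus S_j$, so $a_j^p+b_j^p>1$. By Eq. (\ref{eq:super}), $a_j+b_{j+1}\leq1$ for $j\leq T-2$. Consequently
\begin{align*}
a_{j+1}^p&>1-b_{j+1}^p\geq1-b_{j+1}\geq a_j,\\
b_j^p&>1-a_j^p\geq1-a_j\geq b_{j+1}.
\end{align*}
Iterate the first inequality $J$ times starting from $a_0$, and the second $J$ times starting from $b_{2J+1}$. Both $a_J$ and $b_{J+1}$ then exceed $K^{-1/p^J}$, which is at least $1/2$. This contradicts $a_J+b_{J+1}\leq1$.
\end{IEEEproof}

\subsection{Construction of a principal space}

In the following theorem the parameter $M$ trades the measure of the exceptional set against the error in distance.

\begin{theorem}\label{th:structure}
For $k\geq1$ and $2\leq M\leq2k$ there is a number
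\[R\leq C\,\frac{\log(2k)\,\log\log(4k)}{\log M}\]
with the following property. Let $\delta,\kappa>0$, and let $X$ be a space with $\alpha_k(\delta)\leq\kappa$. Then there are a metric space $Y$ with at most $k$ points, a Borel map $\pi\colon X\to Y$ and a set $G\subseteq X$ with $\mu(G)\geq1-5M\kappa$ such that:
\begin{itemize}
\item[(i)] $d_Y(\pi x,\pi x')\leq d(x,x')+R\delta$ for all $x,x'\in G$;
\item[(ii)] every feature $f$ of $X$ admits a feature $g$ of $Y$ with
\[\mu\{x\in G\colon|f(x)-g(\pi x)|>R\delta\}\leq\kappa/k;\]
\item[(iii)] whenever $\ell\geq1$, $\delta'\geq\delta$, $\kappa'\geq\kappa$ and $\alpha_\ell(\delta')\leq\kappa'$, there are $\ell$ subsets of $Y$ of diameter at most $R\delta'$ whose union has image measure at least $1-7M\kappa'$.
\end{itemize}
In particular, $\pi$ is an $(R\delta,6M\kappa)$-match.
\end{theorem}

\begin{IEEEproof}
Put $K=16k^2M$, take $T$ from Eq. (\ref{eq:T}), and set $R=32T$ and $\e=T\delta$. The bound on $R$ follows from $K\leq(2k)^5$ and from $\log p\geq p-1$ on $[1,2]$. If $2M\kappa\geq1$, a singleton $Y$ and $G=\emptyset$ will do. So assume $2M\kappa<1$.

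{\em Step 1: cells.} Put $\theta=\kappa/k$ and $\zeta=2\kappa/K$. By Eq. (\ref{eq:trunc}), $v_{\delta,\theta}(X)\leq2\kappa=K\zeta$. Lemma \ref{l:tight} gives a partition $\mathcal P$ of $X$ into $(\e,\zeta)$-tight sets with $|\mathcal P|_\theta\leq2M\kappa$. The parts lighter than $\theta$ have total measure at most $2M\kappa$. Denote the other parts by $S_1,\ldots,S_N$. Then
\begin{equation}\label{eq:N}
1\leq N\leq2kM,\qquad N\zeta\leq\theta/4.
\end{equation}

{\em Step 2: distances between cells.} For a feature $f$, let $u_i(f)$ be the least $u$ with $\mu\{x\in S_i\colon f(x)\leq u\}\geq\zeta$. Within $S_i$, the set $\{f<u_i(f)\}$ has measure at most $\zeta$. By tightness, so does $\{f\geq u_i(f)+\e\}$. Hence
\begin{equation}\label{eq:cell}
\mu\{x\in S_i\colon|f(x)-u_i(f)|>\e\}\leq2\zeta.
\end{equation}
Define a pseudometric on the indices by
\[\rho(i,j)=\sup_f|u_i(f)-u_j(f)|,\]
where $f$ runs over features. It is finite: if $B$ is a bounded set with $\mu(X\setminus B)<\zeta$, then every $u_i(f)$ lies between $\inf_Bf$ and $\sup_Bf$.

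For each pair $i\neq j$ choose a feature $f_{ij}=f_{ji}$ attaining this supremum to within $\e$. Define the {\em core} $C_i$ as the set of those $x\in S_i$ for which $|f_{ij}(x)-u_i(f_{ij})|\leq\e$ for all $j\neq i$. Evaluating $f_{ij}$ on the two cores gives
\begin{equation}\label{eq:cores}
d(C_i,C_j)\geq\rho(i,j)-3\e.
\end{equation}
By Eqs. (\ref{eq:N}) and (\ref{eq:cell}), $\mu(S_i\setminus C_i)\leq2N\zeta\leq\theta/2$. So each core has positive measure, and the complement of their union has measure at most $2M\kappa+N\theta/2\leq3M\kappa$.

{\em Step 3: centres.} Let $\delta'\geq\delta$, $\kappa'>0$ and $\alpha_\ell(\delta')\leq\kappa'$, and put $\e'=T\delta'$. We claim that there are at most $\ell$ indices, called {\em centres}, at positive mutual distances, such that the cores whose indices are farther than $8\e'$ from every centre have total measure at most $2M\kappa'$.

Give the index $i$ the weight $\mu(C_i)$, and start with $I_0=\{1,\ldots,N\}$. For $j=1,\ldots,\ell$, choose $c_j\in I_{j-1}$ so that
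\[B_j=\{i\in I_{j-1}\colon\rho(i,c_j)\leq4\e'\}\]
has the largest possible weight, and put
\[I_j=\{i\in I_{j-1}\colon\rho(i,c_j)>8\e'\}.\]
If some $I_j$ is empty, we stop and the claim holds. Otherwise let $U=\bigcup_{i\in I_\ell}C_i$. We have to show that $\mu(U)\leq2M\kappa'$.

Let $t$ be the weight of $B_\ell$. By the greedy choice, every $B_j$ has weight at least $t$, and every ball of radius $4\e'$ in $I_\ell$ has weight at most $t$. In particular $\mu(U)\leq Nt$, which suffices if $t\leq\kappa'/k$. So assume $t>\kappa'/k$, and put $\zeta'=2\kappa'/K$. Then $N\zeta'\leq t$.

By Eq. (\ref{eq:cores}), the $\ell$ sets $A_j=\bigcup_{i\in B_j}C_i$ and the set $U$ are at mutual distances at least $4\e'-3\e\geq\delta'$. Thus any $\delta'$-separated family $\A$ in $U$ remains separated when $A_1,\ldots,A_\ell$ are added to it, and its truncated size grows by $\ell t$. Eq. (\ref{eq:trunc}), with $\ell$ in place of $k$, now gives $|\A|_t\leq\kappa'$. Hence $v_{\delta',t}(U)\leq\kappa'\leq K\zeta'$.

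Apply Lemma \ref{l:tight} a second time. It gives a partition $\mathcal Q$ of $U$ into $(\e',\zeta')$-tight sets with $|\mathcal Q|_t\leq M\kappa'$. If $Q\in\mathcal Q$ meets both $C_i$ and $C_j$ in sets of measure at least $\zeta'$, then tightness and Eq. (\ref{eq:cores}) give $\rho(i,j)\leq4\e'$. All such indices therefore lie in one ball of radius $4\e'$ in $I_\ell$, and $\mu(Q)\leq t+N\zeta'\leq2t$. It follows that
\[\mu(U)=\sum_{Q\in\mathcal Q}\mu(Q)\leq2|\mathcal Q|_t\leq2M\kappa',\]
which proves the claim.

{\em Step 4: the map.} Apply Step 3 with $(\ell,\delta',\kappa')=(k,\delta,\kappa)$. Let $Y$ be the set of centres with the metric $\rho$, and let $G$ be the union of the cores whose indices are within $8\e$ of $Y$. Then $\mu(X\setminus G)\leq5M\kappa$. Let $\pi$ send each of these cores to a nearest centre, and the rest of $X$ to $c_1$.

For $x\in C_i$ and $x'\in C_j$ in $G$, Eq. (\ref{eq:cores}) gives
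\[\rho(\pi x,\pi x')\leq\rho(i,j)+16\e\leq d(x,x')+19\e,\]
which proves (i). For a feature $f$, the function $g(y)=u_y(f)$ is a feature of $Y$ by the definition of $\rho$. On a core $C_i\subseteq G$ we have $|u_i(f)-g\circ\pi|\leq8\e$. By Eq. (\ref{eq:cell}), $|f-g\circ\pi|\leq9\e$ on $G$ outside a set of measure at most $2N\zeta\leq\kappa/k$. This proves (ii).

For (iii), apply Step 3 with $(\ell,\delta',\kappa')$. For each new centre, take the set of points of $Y$ within $16\e'$ of it. These sets have diameter at most $32\e'=R\delta'$. Their union contains $\pi x$ for all $x\in G$ outside a set of measure $2M\kappa'$.

Finally, let $g$ be a feature of $Y$. Then
\[f(x)=\inf_{x'\in G}\left(g(\pi x')+d(x,x')\right)\]
is a feature of $X$, and by (i) it is within $R\delta$ of $g\circ\pi$ on $G$. Together with (ii), this shows that $\pi$ is an $(R\delta,6M\kappa)$-match.
\end{IEEEproof}

\begin{IEEEproof}[End of the proof of Theorem \ref{th:main}]
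If $\delta>\sep_k(X)$, then $\alpha_k(\delta)\leq\delta$. Apply Theorem \ref{th:structure} with $\kappa=\delta$ and $M=\log(4k)$. Both $R$ and $6M$ are at most $C\log(2k)$, so $D_k(X)\leq C\log(2k)\,\delta$.
\end{IEEEproof}

\subsection{Example: a logarithmic loss is necessary}

\begin{theorem}\label{th:sharp}
Let $k$ be sufficiently large.
\begin{itemize}
\item[(a)] For every $M$ with $2\leq M\leq k/10$, assertion (ii) of Theorem \ref{th:structure} fails for some finite space if $R$ is replaced with $c\log k\,\log\log k/\log M$.
\item[(b)] There is a finite space $X$ with $D_k(X)\geq1/50$ and $\sep_k(X)\leq3\ln\ln k/\ln k$.
\end{itemize}
\end{theorem}

The example is a variant of the product measure of Andoni, Croitoru and P\u atra\c scu \cite{ACP}, and Eq. (\ref{eq:iso}) is their isoperimetric inequality. We include a proof for our weights.

\begin{IEEEproof}
Let $0<\beta\leq1$ and $p=1+\beta$. On $Z=\{0,\ldots,n\}$ define a probability measure $\nu$ by its tails $q_i=\nu\{z\geq i\}$, where $q_0=1$ and $q_i=4^{-p^{i-1}}$ for $1\leq i\leq n$. Let $X=Z^m$ with the product measure $\mu$ and the $\ell^\infty$ distance. Write $A^+$ for the set of points within distance one of $A$. We claim that
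\begin{equation}\label{eq:iso}
\mu(A^+)\geq\mu(A)^{1/p}.
\end{equation}

First let $m=1$. Suppose that the least point of $A$ is $i\geq1$. The function $s^{1/p}-s$ increases on $[0,1/4]$, because $p\log p\leq2(p-1)$ on $[1,2]$. Since $\nu(A)\leq q_i\leq1/4$,
\[\nu(A^+\setminus A)\geq q_{i-1}-q_i\geq q_i^{1/p}-q_i\geq\nu(A)^{1/p}-\nu(A).\]
Now suppose that $0\in A$ and $A^+\neq Z$. Let $j\geq2$ be the least point outside $A^+$, and put $u=\nu(Z\setminus A^+)\leq q_j$. The point $j-1$ lies in $A^+\setminus A$, and its measure is
\[q_j^{1/p}-q_j\geq q_j\,\frac{\beta}{p}\ln\frac1{q_j}\geq\beta u.\]
Hence $\nu(A)\leq1-pu\leq(1-u)^p$, as required.

For the induction on $m$, let $h(z)^p$ be the measure of the section of $A$ over $z\in Z$. The section of $A^+$ over $z$ has measure at least $\max_{|z'-z|\leq1}h(z')$. By the case $m=1$ and Minkowski's inequality,
\begin{align*}
\mu(A^+)&\geq\int_0^\infty\nu(\{h>s\}^+)\,ds\geq\int_0^\infty\nu\{h>s\}^{1/p}\,ds\\
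&\geq\|h\|_{L^p(\nu)}=\mu(A)^{1/p}.
\end{align*}

In a $3$-separated family the sets $A^+$ are disjoint, so $\sum_A\mu(A)^{1/p}\leq1$. Every member other than the $k$ heaviest thus has $\mu(A)^{1/p}\leq1/k$, and hence $\mu(A)\leq k^{-\beta}\mu(A)^{1/p}$. Summing, we get, for all $m$ and $n$,
\begin{equation}\label{eq:alpha}
\alpha_k(3)\leq k^{-\beta}.
\end{equation}

On the other hand, let $x$ have law $\mu$, and let $W$ be any random variable with at most $k+1$ values on the same probability space. The coordinates $x_i$ are independent, so their mutual informations with $W$ add up to at most $\ln(k+1)$. By Pinsker's inequality, for some $i$ the law of $(x_i,W)$ is within $\eta=\sqrt{\ln(k+1)/(2m)}$ of the product of its marginals in total variation. The values $0$ and $n$ both have $\nu$-measure at least $q_n$. So for every function $g$ and every set $E$ of values of $W$,
\begin{equation}\label{eq:indep}
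P\left[W\in E,\ |x_i-g(W)|\geq\tfrac n2\right]\geq q_nP[W\in E]-\eta.
\end{equation}
Each coordinate is a feature, and $\eta\to0$ as $m\to\infty$.

For (a), take $\delta=3$ and choose $\beta$ so that $\kappa=k^{-\beta}=1/(10M)$. Let $n$ be the largest integer with $4^{-p^{n-1}}\geq k^{-1/2}$. Then
\[n\geq\beta^{-1}\ln\left(\tfrac14\log k\right)\geq c\log k\,\log\log k/\log M.\]
Given $\pi$ and $G$ with $\mu(G)\geq1-5M\kappa=1/2$, let $W$ equal $\pi x$ on $G$ and one extra value elsewhere. For $E=Y$ and large $m$, the right side of Eq. (\ref{eq:indep}) exceeds $1/k$. So (ii) forces $3R\geq n/2$.

For (b), take $\beta=\ln\ln k/\ln k$ and $n=\lceil1/\beta\rceil$, and divide the metric by $n$. Eq. (\ref{eq:alpha}) gives $\sep_k(X)\leq3\beta$. Here $q_n\geq4^{-e}>1/44$. Apply Eq. (\ref{eq:indep}) with $x$ and $W$ being parametrizations of $X$ and of a space with at most $k$ points. For large $m$ it gives $D_k(X)\geq1/50$.
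\end{IEEEproof}

\subsection{Dimension functions of higher order}

Following the formula for the concentration dimension in \cite{Pe07}, put
\[\dim_k(X)=\left[2\int_0^1\alpha_k(\delta)\,d\delta\right]^{-2}\in(0,+\infty].\]
By Eq. (\ref{eq:one}), $\dim_1$ agrees with Pestov's function up to a constant factor. His three axioms take the following form.

\begin{theorem}
Fix $k\geq1$.
\begin{itemize}
\item[(a)] $\dim_k(X_n)\to\infty$ if and only if $D_k(X_n)\to0$. More precisely,
\[\tfrac1{16}\dim_k(X)^{-1/2}\leq D_k(X)\leq\frac{C\log(2k)}{\dim_k(X)^{1/4}}.\]
\item[(b)] If $d_{conc}(X_n,X)\to0$, then $\dim_k(X_n)\to\dim_k(X)$.
\item[(c)] $\dim_k(\s^n)=\Theta(n)$, with constants depending on $k$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
(a) Let $s=\sep_k(X)$. By monotonicity, $\alpha_k\geq s$ on $(0,s)$ and $\alpha_k\leq s$ on $(s,1)$. So $s^2\leq\int_0^1\alpha_k\leq2s$, and Theorem \ref{th:main} applies.

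(b) Let $d_{conc}(X,X')<\eta<1$ and $\delta>2\eta$. Merge a $\delta$-separated family in $X$ at level $\sqrt\eta$. This leaves at most $1+1/\sqrt\eta$ non-empty sets $A_i$ and lowers $\tau_k$ by at most $2k\sqrt\eta$. Let $f_i$ be a feature of $X'$ approximating $d(\cdot,A_i)$, and put
\[A_i'=\{f_i\leq\eta\mbox{ and }f_j\geq\delta-\eta\mbox{ for all }j\neq i\}.\]
These sets are $(\delta-2\eta)$-separated. Outside one set of parameters of measure at most $2\sqrt\eta$, a parameter mapped into $A_i$ is also mapped into $A_i'$. Thus
\[\alpha_k^{X'}(\delta-2\eta)\geq\alpha_k^X(\delta)-(2k+2)\sqrt\eta.\]
By symmetry, $\int_0^1\alpha_k$ is continuous in $d_{conc}$.

(c) Eq. (\ref{eq:one}) and L\'evy's bound $\alpha_{\s^n}(\delta)\leq Ce^{-cn\delta^2}$ \cite{L} give $\int_0^1\alpha_k\leq C/\sqrt n$. For the reverse bound, the slabs $\{2j\leq\sqrt n\,x_1\leq2j+1\}$, $0\leq j\leq k$, are $n^{-1/2}$-separated, and their measures tend to positive Gaussian limits.
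\end{IEEEproof}

The decay of $\sep_k$ in $k$ reveals the dimension of the space to which $X$ concentrates. Let $\cov_\ell(Y)$ be the infimum of those $r$ for which $\ell$ sets of diameter at most $r$ cover a part of $Y$ of measure at least $1-r$. For a compact $d$-dimensional Riemannian manifold, $\cov_\ell=O(\ell^{-1/d})$.

\begin{corollary}\label{c:cover}
If $\delta>\sep_k(X)$, there is a space $Y$ with at most $k$ points such that $d_{conc}(X,Y)\leq C\log(2k)\,\delta$ and, for all $\ell\geq1$,
\[\cov_\ell(Y)\leq C\log(2k)\max\{\delta,\sep_\ell(X)\}.\]
Conversely, for all spaces $X,Y$ and all $\ell$,
\[\sep_\ell(X)\leq4\left(d_{conc}(X,Y)+\cov_\ell(Y)\right).\]
\end{corollary}

\begin{IEEEproof}
Apply Theorem \ref{th:structure} with $\kappa=\delta$ and $M=\log(4k)$, and use (iii) with $\kappa'=\delta'>\max\{\delta,\sep_\ell(X)\}$. For the converse, make the $\ell$ covering sets disjoint, and send each to one of its points. Send the rest of $Y$ to any of these points. Since features can be restricted and extended, this map is an $(r,r)$-match. Hence $D_\ell(Y)\leq\cov_\ell(Y)$. Now use the triangle inequality and Theorem \ref{th:main}.
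\end{IEEEproof}

Thus, up to a factor $C\log(2k)$, the bounds $\sep_\ell(X)\leq\ell^{-1/d}$ for $\ell\leq k$ hold exactly when $X$ is within $k^{-1/d}$ of a space with $\cov_\ell\leq\ell^{-1/d}$ for $\ell\leq k$. The covering numbers of $X$ itself may be arbitrarily large, as happens for a manifold with high-dimensional noise.

\subsection{Eigenvalues, entropy and linear approximation}

Any method of bounding separated families now yields a principal space. Our first application is, for $k=1$, the theorem of Gromov and Milman \cite{GM}.

\begin{corollary}
Let $X$ be a closed connected Riemannian manifold with the geodesic distance and normalized volume. Let $0=\lambda_0<\lambda_1\leq\ldots$ be the eigenvalues of its Laplacian. For all $k\geq1$ and $0<\kappa<1$ there is an $(\e,\kappa)$-match from $X$ to a space with at most $k$ points, where
\[\e=C\,\frac{\log(2k/\kappa)\,\log\log(4k)}{\sqrt{\lambda_k}}.\]
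\end{corollary}

\begin{IEEEproof}
Chung, Grigor'yan and Yau \cite{CGY} proved that if $X$ contains a $\delta$-separated family of $k+1$ sets, each of measure at least $\theta$, then $\delta\sqrt{\lambda_k}\leq C\log(2/\theta)$. By Lemma \ref{l:merge}, $\alpha_k(\delta)\leq\kappa/(12k)$ for $\delta=C\log(2k/\kappa)/\sqrt{\lambda_k}$ with a suitable $C$. Apply Theorem \ref{th:structure} with $M=2k$.
\end{IEEEproof}

The second application says that an economical description of the features, by a short code or by a few basis functions, forces the dataset to be close to a finite space. Here distances between functions are measured by $\me$ with respect to $\mu$.

\begin{corollary}\label{c:entropy}
Each of the following conditions implies $D_k(X)\leq C\e\log(2k)$.
\begin{itemize}
\item[(a)] The features with values in $[0,1]$ can be covered by at most $e^{k/8}$ sets of diameter at most $\e$.
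\item[(b)] Every feature is at a distance less than $\e$ from a fixed linear space of Borel functions of dimension $m$, where $1\leq m\leq ck$.
\end{itemize}
Conversely, if $D_k(X)<\e$, the features with values in $[0,1]$ can be covered by at most $(1+1/\e)^k$ sets of diameter at most $3\e$.
\end{corollary}

\begin{IEEEproof}
Let $0<\delta<\sep_k(X)$. Lemma \ref{l:merge} gives $\delta$-separated sets $A_0,\ldots,A_k$ of measure at least $\delta/(3k)$ each. By the Gilbert--Varshamov bound, there are more than $e^{k/8}$ sign vectors $\sigma$ that differ pairwise in at least a quarter of their $k+1$ entries. The corresponding features $1/2+f_\sigma$, with $f_\sigma$ from Eq. (\ref{eq:bumps}), are at mutual distances at least $\delta/12$. So (a) implies $\delta\leq12\e$.

Assume (b), and suppose $\delta\geq48\e$. Let $h_\sigma$ be an element of the linear space approximating $f_\sigma$. Let $\nu$ be the average of the normalized restrictions of $\mu$ to the sets $A_i$, so that $\nu\leq3\mu/\delta$. The set $\{h_\sigma>0\}$ differs from $\bigcup_{\sigma_i=1}A_i$ by $\nu$-measure at most $3\e/\delta\leq1/16$. Hence the sets $\{h_\sigma>0\}$ differ pairwise by $\nu$-measure at least $1/8$. They belong to a class of VC dimension at most $m$, and by Haussler's packing bound \cite{Ha} such a class contains at most $C^m$ sets with this property. For a small enough $c$, this contradicts $m\leq ck$. In both cases Theorem \ref{th:main} finishes the proof.

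For the converse, approximate each feature by a feature of a fixed space with at most $k$ points, truncated to $[0,1]$. Classify the features by the intervals of length $\e$ in which these values fall. Two features in one class differ by at most $3\e$ outside a set of measure $2\e$.
\end{IEEEproof}

\subsection{Some other approaches}\label{ss:other}

$\bullet$ {\em Separation of several sets} was introduced by Gromov \cite{Gr}, and Pestov \cite{Pe08} based a dimension function on the case of two sets. The closest predecessor of Theorem \ref{th:main} is due to Funano and Shioya \cite{FS}. They consider sequences of spaces in which $k+1$ sets of fixed positive measures cannot stay apart. After passing to a subsequence and possibly shrinking the metrics, such spaces concentrate to a space with at most $k$ points. We know of no earlier estimate for general spaces whose loss is polylogarithmic in $k$.

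$\bullet$ {\em Higher-order Cheeger inequalities} \cite{LOT,LRTV} and partitions into expanders \cite{OT} address a parallel question for edge boundaries in graphs. Gozlan and Herry \cite{GH} derive concentration around unions of several sets from higher eigenvalues.

$\bullet$ {\em Ordinary packing numbers} underlie the dimension estimator of K\'egl \cite{Ke} and the bounds of Kolmogorov and Tikhomirov \cite{KT} on the entropy of Lipschitz functions in the uniform norm. Corollaries \ref{c:cover} and \ref{c:entropy} are their counterparts for Gromov's distance and for convergence in measure.

$\bullet$ {\em Restricted classes of features,} the other direction proposed at the end of \cite{Pe07}, are developed in \cite{HSS,Yo}. Our arguments use all $1$-Lipschitz functions.

$\bullet$ {\em Algorithms} supply the tools used above. A doubly exponential growth argument like that of Lemma \ref{l:tight} appears in Seymour's work on directed circuits \cite{Se} and in Indyk's index for $\ell^\infty$ search \cite{In}. The measure in \cite{ACP} was designed to prove a lower bound for that search problem. The greedy choice of centres in Step 3 is modelled on \cite{CKMN}.

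\section{Conclusions}

We have shown that three quantities agree, up to a factor $O(\log 2k)$, on every complete separable metric space with a probability measure. They are the Gromov distance to the spaces with at most $k$ points, the error of learning features from $k$ values, and the $k$-th separation number. In particular, when a finite dataset is far from every $k$-point space, one separated family certifies this up to the same factor, and the certificate can be checked from the distances and weights.

Several questions remain. The worst ratio $D_k/\sep_k$ lies between $c\log k/\log\log k$ and $C\log k$ for large $k$, and we have not determined its order. Theorem \ref{th:sharp}(a) shows that an improvement cannot come from a smaller $R$ in Theorem \ref{th:structure}. Our extremal examples use the $\ell^\infty$ distance, so the ratio may be smaller for Euclidean data. Finally, the proof of Lemma \ref{l:tight} compares optimal separated families, and the exact separation problem is NP-hard already for two sets \cite{Pe08}. It would be useful to know how well a principal space can be approximated in polynomial time.

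\end{document}
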